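# Cubic convergence of the fast nonlinear autocorrelation algorithm from almost every start for classes of conditionally Gaussian sources

Claude

*Autonomous unpublished manuscript*

**Keywords:** Blind source separation (BSS); Independent component analysis (ICA); Nonlinear autocorrelation; Fixed-point algorithm; Global convergence

**Abstract.** The fast nonlinear autocorrelation algorithm (FastNA) of Shi and Zhang is a fixed-point method for blind source separation. For its robust nonlinearity, log cosh, the known guarantee is local and quadratic. We study the unchanged one-unit iteration with exact expectations, under smoothness and moment conditions. Suppose that the lagged pair of each source is a mixture of centered Gaussian pairs whose two variances agree, and that some pair is not Gaussian. If the sources have a common linear autocorrelation, we prove that FastNA with log cosh converges to a source from almost every initial vector, at least cubically. If the autocorrelations differ, the same holds within each eigenspace of the symmetrized lagged covariance that contains a non-Gaussian pair. With the Gauss nonlinearity, the two variances need not agree. With log cosh this condition cannot be dropped: we construct sources that satisfy the hypotheses of Shi and Zhang and have a spurious attractor.

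## 1. Introduction

Blind source separation (BSS) recovers unknown sources from their linear mixtures. Methods are usually grouped by the property of the sources that they exploit, such as non-Gaussianity [1], linear autocorrelation [2], nonstationary variance [3] or nonlinear autocorrelation [4–7].

Shi and Zhang [5] introduced FastNA, a fixed-point algorithm for the last criterion. Their Theorem 1 gives at least quadratic convergence under three conditions: (a) the lagged source pairs are independent, (b) the linear autocorrelations vanish, and (c) a certain expectation is nonzero. Its proof is a Taylor expansion at a solution, so the result is local. For $G(u)=u^2$ the iteration coincides with Hyvärinen's cumulant algorithm [3], whose convergence is global and cubic. That choice is sensitive to outliers, however, and the experiments of [5] favor $G(u)=\log\cosh u$. Later work on nonlinear autocorrelation has developed further estimators and their sampling theory [6,7]. We know of no global convergence theorem for FastNA with a nonquadratic $G$.

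The closest global theory is that of Belkin, Rademacher and Voss [8]. They prove convergence from almost every start for contrasts that are sums of functions of single hidden coordinates, each convex or concave in the squared coordinate. Kumar et al. [9] also study additive contrasts. The log cosh autocorrelation has no such decomposition. For ICA without time structure, spurious optima can be excluded for some classes of sources [10], but they do occur for log cosh FastICA [11].

In this paper we prove convergence of FastNA from almost every start, with cubic order, for several classes of conditionally Gaussian sources (Theorem 2). Condition (c) is then automatic at every non-Gaussian pair. Condition (b) is weakened to a common autocorrelation, and it is removed for log cosh when the conditional variances equal one. The main new ingredient is a convexity inequality for the Gaussian log cosh autocorrelation (Lemma 1). We also remove (b) from the local theorem, after adjusting (c) (Theorem 1). For the square-autocorrelated test signals of [5], we bound the number of iterations (Theorem 3). Finally, we show that (a)–(c) alone do not imply convergence from almost every start (Theorem 4).

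We borrow several ideas. Convexity in the squared coordinates appears in [8,10] and, for Gaussian mixtures, in [12]. Monotonicity of a fixed-point iteration through convexity is used in [13]. Our way of avoiding unstable fixed points follows the pattern of [8,14].

## 2. Source separation by nonlinear autocorrelation

### 2.1. Objective function

The observations are $\mathbf x(t)=\mathbf A\mathbf s(t)$, where $\mathbf A$ is an invertible $n\times n$ matrix and the sources have zero mean and unit variance. Let $\tilde{\mathbf x}=\mathbf V\mathbf x$ be the whitened data. The columns $\mathbf w_1^*,\dots,\mathbf w_n^*$ of the orthogonal matrix $\mathbf{VA}$ are the *source directions*.

We omit $t$ and mark a delay by the subscript $\tau$. For a unit vector $\mathbf w$, put $y=\mathbf w^T\tilde{\mathbf x}$. The objective function of [4,5] is
$$\Psi(\mathbf w)=E\{\phi(y,y_\tau)\},\qquad \phi(u,u')=G(u)G(u').$$
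We write $g=G'$ and
$$\xi_j=(s_j,s_{j\tau})^T,\qquad \rho_j=E\{s_js_{j\tau}\},\qquad \bar\Sigma_j=E\{\xi_j\xi_j^T\}=\begin{pmatrix}1&\rho_j\\ \rho_j&1\end{pmatrix}.$$
The letter $Z$ denotes a standard normal variable.

Throughout, we make two assumptions.

- The pairs $\xi_1,\dots,\xi_n$ are mutually independent. This is condition (a).
- $G$ is even and $C^4$. For some $d\ge0$, $G$ and its first four derivatives are $O((1+|u|)^d)$, and $E\|\xi_j\|^{2d+4}<\infty$.

Thus sixth moments suffice for log cosh.

### 2.2. Learning algorithm

Let $\mathbf C=\frac12E\{\tilde{\mathbf x}\tilde{\mathbf x}_\tau^T+\tilde{\mathbf x}_\tau\tilde{\mathbf x}^T\}$. FastNA, as given in Eq. (15) of [5], is
$$
\begin{aligned}
\mathbf w\leftarrow{}&E\{g(y)G(y_\tau)\tilde{\mathbf x}+G(y)g(y_\tau)\tilde{\mathbf x}_\tau\}-E\{g'(y)G(y_\tau)+G(y)g'(y_\tau)\}\mathbf w\\
&-2E\{g(y)g(y_\tau)\}\mathbf C\mathbf w,\qquad\qquad \mathbf w\leftarrow\mathbf w/\|\mathbf w\|.
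\end{aligned}\tag{1}
$$
Note that $\mathbf C\mathbf w_j^*=\rho_j\mathbf w_j^*$.

Change variables to $\mathbf p=(\mathbf{VA})^T\mathbf w$, and put $Y=(y,y_\tau)^T=\sum_jp_j\xi_j$. For a symmetric $2\times2$ matrix $H$, let $L_Hf=\operatorname{tr}(H\nabla^2f)$. Then (1) reads $\mathbf p\leftarrow N(\mathbf p)/\|N(\mathbf p)\|$, where
$$N_j(\mathbf p)=E\{\xi_j^T\nabla\phi(Y)\}-p_jE\{L_{\bar\Sigma_j}\phi(Y)\}.\tag{2}$$
The map $N$ is odd and $C^1$.

### 2.3. Local convergence analysis

**Theorem 1.** *Let the $\rho_j$ be arbitrary, and suppose that*
$$\alpha_i=E\{s_ig(s_i)G(s_{i\tau})+s_{i\tau}g(s_{i\tau})G(s_i)-g'(s_i)G(s_{i\tau})-g'(s_{i\tau})G(s_i)-2\rho_ig(s_i)g(s_{i\tau})\}\neq0.$$
*Then (1), started close enough to $\pm\mathbf w_i^*$, converges to $\mathbf w_i^*$ up to sign, at least quadratically. The convergence is at least cubic if all third-order moments of each $\xi_j$, $j\ne i$, vanish.*

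**Proof.** Write $Y=Y_j+p_j\xi_j$, where $Y_j$ is independent of $\xi_j$. Taylor's formula and $E\{\xi_j\}=0$ give, uniformly on the sphere,
$$E\{\xi_j^T\nabla\phi(Y)\}=p_jE\{L_{\bar\Sigma_j}\phi(Y_j)\}+\tfrac12p_j^2E\{\nabla^3\phi(Y_j)[\xi_j,\xi_j,\xi_j]\}+O(|p_j|^3),$$
$$E\{L_{\bar\Sigma_j}\phi(Y)\}=E\{L_{\bar\Sigma_j}\phi(Y_j)\}+O(p_j^2).$$
Hence
$$N_j(\mathbf p)=\tfrac12p_j^2E\{\nabla^3\phi(Y_j)[\xi_j,\xi_j,\xi_j]\}+O(|p_j|^3).\tag{3}$$
Also $N(\pm\mathbf e_i)=\pm\alpha_i\mathbf e_i$, so $\|N\|\ge|\alpha_i|/2$ near $\pm\mathbf e_i$. The error $\epsilon=(1-p_i^2)^{1/2}$ therefore becomes $O(\epsilon^2)$ after one step. It becomes $O(\epsilon^3)$ when the third-order moments vanish. □

When $\rho_i=0$, the condition $\alpha_i\ne0$ is condition (c) of [5].

### 2.4. Global convergence analysis

We call $\xi_j$ *conditionally Gaussian* if, given a random positive semidefinite matrix $\Sigma_j$, it has the law $\mathcal N(0,\Sigma_j)$. Then $E\{\Sigma_j\}=\bar\Sigma_j$. Comparing fourth moments shows that $\xi_j$ is Gaussian exactly when $\Sigma_j$ is constant. Only the laws of the pairs enter (2), so we may take the $\Sigma_j$ independent.

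We distinguish three convex sets of possible values of $\Sigma_j$.

- $\mathcal C_0$ consists of all positive semidefinite $2\times2$ matrices. It covers stochastic volatility driven independently of the Gaussian noise.
- $\mathcal C_1$ consists of those with equal diagonal entries. It covers mixtures of stationary Gaussian pairs with any joint law of variance and lag covariance. An example is the Student ARCH(1) process of [15] at lag one.
- $\mathcal C_2$ consists of those with unit diagonal. The sources then have Gaussian marginals, so ICA based on the marginals cannot separate them.

Let $\mathcal G$ be the class of even functions with $G(0)=0$ and
$$G''(u)=\int_0^\infty e^{-u^2/(2\theta)}\,\nu(d\theta),\qquad 0<\int_0^\infty(1+\theta^{-1})\,\nu(d\theta)<\infty,\tag{4}$$
for a positive measure $\nu$. This class contains log cosh, essentially because the logistic law is a Gaussian scale mixture [16]. Explicitly,
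$$\operatorname{sech}^2u=\prod_{l\ge1}(1+c_lu^2)^{-2}=E\{e^{-\Lambda u^2}\},\qquad c_l=\frac4{\pi^2(2l-1)^2},$$
where $\Lambda=\sum_lc_l\Gamma_l$ and the $\Gamma_l$ are independent gamma variables of shape 2. We have $\Lambda>0$ and $E\{\Lambda\}=1$, so the law of $1/(2\Lambda)$ serves as $\nu$.

**Theorem 2.** *Let $J\subseteq\{1,\dots,n\}$. Assume that the pairs $\xi_j$, $j\in J$, are conditionally Gaussian and not all Gaussian. Assume also that one of the following holds for all $j\in J$:*

*(i) $G\in\mathcal G$ (for example $G=\log\cosh$), $\Sigma_j\in\mathcal C_1$, and the $\rho_j$ are equal;*

*(ii) $G(u)=-e^{-u^2/2}$, $\Sigma_j\in\mathcal C_0$, and the $\rho_j$ are equal;*

*(iii) $E\{g'(Z)\}\neq0$, $\Sigma_j\in\mathcal C_2$, and the $\rho_j$ are equal;*

*(iv) $G=\log\cosh$, $\Sigma_j\in\mathcal C_2$, and the $\rho_j$ are arbitrary.*

*Then, for almost every initial unit vector in $\operatorname{span}\{\mathbf w_j^*:j\in J\}$, iteration (1) is well defined and converges to $\mathbf w_i^*$ or $-\mathbf w_i^*$, for some $i\in J$ with $\xi_i$ non-Gaussian. Every such direction attracts a neighborhood of itself.*

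*The order of convergence is exactly three if $J$ contains at least two non-Gaussian pairs. If it contains only one, a single step suffices.*

Under condition (b), the requirement on the $\rho_j$ holds for $J=\{1,\dots,n\}$, and the initial vector ranges over the whole sphere.

For $S\in\mathcal C_0$, let $E_S$ denote expectation over $(X,X')\sim\mathcal N(0,S)$, and put $K(S)=E_S\{\phi(X,X')\}$. By Price's theorem [17], the derivative of $E_S\{f\}$ in a direction $H$ is $\frac12E_S\{L_Hf\}$. Thus
$$K'(S)[H]=\tfrac12E_S\{L_H\phi\},\qquad K''(S)[H,H']=\tfrac14E_S\{L_HL_{H'}\phi\}.$$
Both expressions are continuous on $\mathcal C_0$ and are $O((1+\|S\|)^d)$ for fixed $H,H'$.

When $S\in\mathcal C_2$ has off-diagonal entry $c$, we put $\psi(c)=E_S\{g'(X)g'(X')\}$. Since $g'$ is even, its Hermite expansion gives
$$\psi(c)=\sum_{l\ \mathrm{even}}\gamma_l^2c^l,\qquad \gamma_0=E\{g'(Z)\}.\tag{5}$$

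**Lemma 1.** *In each of the cases (i)–(iii), let $\mathcal C$ be the corresponding set of matrices. Then $K''(S)[H,H]>0$ for every $S\in\mathcal C$ and every nonzero $H$ parallel to the affine hull of $\mathcal C$.*

**Proof.** *Case (i).* Let $G_\theta(u)=E|u+\sqrt\theta Z|-E|\sqrt\theta Z|$. Then $G_\theta''(u)=\sqrt{2/(\pi\theta)}\,e^{-u^2/(2\theta)}$, so
$$G=\int\sqrt{\pi\theta/2}\;G_\theta\,\nu(d\theta).$$
By (4), we may differentiate four times under this integral and apply Fubini's theorem. It therefore suffices to show that, for all $\theta,\theta'>0$, the function
$$K_{\theta\theta'}(v,c)=E_S\{G_\theta(X)G_{\theta'}(X')\},\qquad S=\begin{pmatrix}v&c\\c&v\end{pmatrix},$$
has a positive definite Hessian on $|c|\le v$.

Put $v_1=v+\theta$, $v_2=v+\theta'$ and $D=\sqrt{v_1v_2-c^2}>0$. A centered Gaussian pair with variances $v_1,v_2$ and covariance $c$ has absolute product moment $2\mathcal A/\pi$, where $\mathcal A=D+c\arcsin(c/\sqrt{v_1v_2})$ [18]. Consequently,
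$$\tfrac\pi2K_{\theta\theta'}=\mathcal A-\sqrt{\theta'v_1}-\sqrt{\theta v_2}+\sqrt{\theta\theta'}.\tag{6}$$
With $\sigma=v_1^{-1}+v_2^{-1}$, differentiation gives $\mathcal A_v=D\sigma/2$ and
$$\mathcal A_{cc}=\frac1D,\qquad \mathcal A_{vc}=-\frac{c\sigma}{2D},\qquad \mathcal A_{vv}=\frac{v_1v_2\sigma^2}{4D}-\frac D2\,(v_1^{-2}+v_2^{-2}).$$
Hence
$$\mathcal A_{vv}-\frac{\mathcal A_{vc}^2}{\mathcal A_{cc}}=-\frac{D(\theta-\theta')^2}{4v_1^2v_2^2}\ge-\frac{(\theta-\theta')^2}{4(v_1v_2)^{3/2}}.$$
The remaining terms of (6) affect only the second derivative in $v$. Since $v_1\ge\theta$ and $v_2\ge\theta'$, they add
$$\frac{\sqrt{\theta'}\,v_2^{3/2}+\sqrt\theta\,v_1^{3/2}}{4(v_1v_2)^{3/2}}\ge\frac{\theta^2+\theta'^2}{4(v_1v_2)^{3/2}}.$$
So the Hessian of (6) has the positive diagonal entry $1/D$, and the corresponding Schur complement is at least $\theta\theta'/(2(v_1v_2)^{3/2})>0$.

*Case (ii).* With $\omega\sim\mathcal N(0,\mathbf I_2)$, we have $K(S)=E\{e^{-\omega^TS\omega/2}\}$. Hence $K''(S)[H,H]=\frac14E\{(\omega^TH\omega)^2e^{-\omega^TS\omega/2}\}>0$.

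*Case (iii).* Here $H$ has zero diagonal, and (5) gives $K''(S)[H,H]=H_{12}^2\,\psi(c)\ge H_{12}^2\gamma_0^2>0$. □

**Proof of Theorem 2.** By (3), a zero coordinate of $\mathbf p$ remains zero. We may therefore discard the indices outside $J$. Let $J_1\subseteq J$ index the non-Gaussian pairs. For an index set $M$, let $\Delta_M$ be the probability simplex on $M$, and $\Delta_M^\circ$ its relative interior.

*Step 1: reduction to the simplex.* Put $q_j=p_j^2$ and $U_j=\Sigma_j-\bar\Sigma_j$. Given all the $\Sigma_j$, the vector $Y$ is centered Gaussian with covariance $S(\mathbf q)=\sum_jq_j\Sigma_j$. Gaussian integration by parts in (2) gives
$$N_j(\mathbf p)=2p_jb_j(\mathbf q),\qquad b_j(\mathbf q)=E\{K'(S(\mathbf q))[U_j]\}.\tag{7}$$
Our moment assumption implies $E\|\Sigma_j\|^{d+2}<\infty$, so $b_j$ is $C^1$ on $\Delta_J$, including its boundary. For $j\notin J_1$ we have $b_j=0$. We claim that
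$$b_j(\mathbf q)=q_ja_j(\mathbf q),\quad\text{with $a_j$ continuous and positive on }\Delta_J,\qquad j\in J_1.\tag{8}$$

In cases (i)–(iii), all the $\bar\Sigma_j$ equal one matrix $\bar\Sigma$. On $\mathcal D=\{\mathbf q\ge0:\sum_jq_j\le1\}$, define
$$F(\mathbf q)=E\Big\{K\Big(\bar\Sigma+\sum_jq_jU_j\Big)\Big\}.$$
The argument of $K$ is a convex combination of $\bar\Sigma$ and the $\Sigma_j$, so it lies in $\mathcal C$. The function $F$ is $C^2$, and $\partial_jF=b_j$ on $\Delta_J$.

For a nonzero $\delta$ supported on $J_1$, the matrix $H=\sum_j\delta_jU_j$ has $E\|H\|_F^2=\sum_j\delta_j^2E\|U_j\|_F^2>0$. Lemma 1 then gives
$$\delta^T\nabla^2F(\mathbf q)\,\delta>0\qquad(\mathbf q\in\mathcal D).\tag{9}$$
If $q_j=0$, the argument of $K$ is independent of the centered matrix $U_j$, so $\partial_jF=0$. Integrating $\partial_j^2F$ in $q_j$ proves (8), and shows that $\partial_jF\ge0$ throughout $\mathcal D$.

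In case (iv), let $R_j\in[-1,1]$ be the off-diagonal entry of $\Sigma_j$. Then $b_j=\operatorname{Cov}(R_j,\psi_0(\mathbf q^T\mathbf R))$, where $\psi_0(c)=E_S\{g(X)g(X')\}$ has derivative $\psi$. Let $R_j^*$ be an independent copy of $R_j$. Form $\mathbf R^{(j)}$ from $\mathbf R$ by replacing $R_j$ with a uniform point between $R_j$ and $R_j^*$. Symmetrizing the covariance gives (8), with
$$a_j(\mathbf q)=\tfrac12E\{(R_j-R_j^*)^2\,\psi(\mathbf q^T\mathbf R^{(j)})\}.\tag{10}$$

In all cases, one step removes the Gaussian coordinates and preserves the signs of the others. The iteration induces the map
$$T_j(\mathbf q)=\frac{q_jb_j(\mathbf q)^2}{\sum_lq_lb_l(\mathbf q)^2}.$$
This map is $C^1$ wherever some $q_j$ with $j\in J_1$ is positive. It sends $\Delta_J^\circ$ into $\Delta_{J_1}^\circ$ and preserves each open face of $\Delta_{J_1}$. The case $|J_1|=1$ is now settled, so assume $|J_1|\ge2$.

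We next prove three properties of $T$ on $\Delta_{J_1}$.

- **(P1)** There are finitely many fixed points, and every orbit converges to one of them.
- **(P2)** At a fixed point in $\Delta_M^\circ$ with $|M|\ge2$, the derivative $DT$ strictly expands some norm on the tangent space $\mathcal E$ of $\Delta_M$.
- **(P3)** $DT$ is invertible at some point of $\Delta_{J_1}^\circ$.

*Step 2: the three properties in cases (i)–(iii).* Put $\Phi(\mathbf p)=F((p_j^2)_j)$ on the unit ball of $\mathbb R^{J_1}$. Its Hessian is
$$2\operatorname{diag}(\nabla F)+4\operatorname{diag}(\mathbf p)\,\nabla^2F\,\operatorname{diag}(\mathbf p),$$
which is positive semidefinite. On the sphere, $\nabla\Phi=N$, and $\|N\|$ is bounded away from zero by (8). For $\mathbf p^+=N/\|N\|$, convexity gives
$$\Phi(\mathbf p^+)-\Phi(\mathbf p)\ge N^T(\mathbf p^+-\mathbf p)=\tfrac12\|N\|\,\|\mathbf p^+-\mathbf p\|^2.$$
Thus the step lengths tend to zero, and all accumulation points are fixed.

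A point of $\Delta_M^\circ$ is fixed exactly when the $b_j$, $j\in M$, have a common value $b>0$. This means that it is a critical point of $F$ on that face, and by (9) there is at most one. A bounded sequence with vanishing steps and finitely many accumulation points converges. This proves (P1).

At such a fixed point $\mathbf q$, differentiation gives
$$DT\,\delta=\delta+\frac2b\big(\operatorname{diag}(\mathbf q)-\mathbf q\mathbf q^T\big)\nabla^2F\,\delta\qquad(\delta\in\mathcal E).$$
For the inner product $\langle\delta',\delta\rangle=\sum_{j\in M}\delta_j'\delta_j/q_j$ on $\mathcal E$, we obtain
$$\langle\delta',DT\,\delta\rangle=\langle\delta',\delta\rangle+\frac2b\,\delta'^T\nabla^2F\,\delta.$$
So $DT$ is self-adjoint on $\mathcal E$, and its eigenvalues exceed one by (9). This proves (P2).

The minimizer of $F$ on $\Delta_{J_1}$ has full support. Otherwise, by (8), moving mass to a zero coordinate would lower $F$. The minimizer is therefore a fixed point in $\Delta_{J_1}^\circ$, and (P3) follows from (P2).

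*Step 3: the three properties in case (iv).* We first show that
$$|\psi'(c)|\le\tfrac45\psi(c)\qquad(|c|\le1).\tag{11}$$
We have $\psi(1)=E\{\operatorname{sech}^4Z\}$ and $\psi'(1)=E\{g''(Z)^2\}=4E\{\operatorname{sech}^4Z\tanh^2Z\}$. Under the probability density proportional to $\operatorname{sech}^4u$, the mean of $\tanh^2u$ is $1/5$. The function $\tanh^2u$ increases with $|u|$, so multiplying this density by the decreasing weight $e^{-u^2/2}$ lowers the mean. Thus $\psi'(1)\le\frac45\psi(1)$.

By (5), both $\psi$ and $\psi'$ are convex on $[0,1]$, and $\psi'(0)=0$. Hence
$$0\le\psi'(c)\le c\,\psi'(1),\qquad \psi(c)\ge\psi(1)-(1-c)\psi'(1)\ge c\,\psi(1).$$
Together with evenness, this proves (11).

On an open face, consider Hilbert's metric $d_H(\mathbf q,\mathbf q')=\max_j\eta_j-\min_j\eta_j$, where $\eta_j=\log(q_j'/q_j)$. Along the path $q_j(t)\propto q_je^{t\eta_j}$, the $\ell^1$ speed is the mean absolute deviation of $\eta$ under $\mathbf q(t)$. This is at most $d_H/2$, so $\|\mathbf q-\mathbf q'\|_1\le d_H/2$. By (10) and (11),
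$$|\log a_j(\mathbf q)-\log a_j(\mathbf q')|\le\tfrac25d_H(\mathbf q,\mathbf q').$$
Since $T_j\propto q_j^3a_j^2$, it follows that
$$d_H(T\mathbf q,T\mathbf q')\ge\big(3-\tfrac85\big)d_H(\mathbf q,\mathbf q')=\tfrac75d_H(\mathbf q,\mathbf q').\tag{12}$$
Each open face therefore contains at most one fixed point. The infinitesimal form of (12) gives (P2) and (P3).

It remains to prove convergence. Let $B$ be the ratio of the largest to the smallest value of all the $a_j$. One step sends a ratio $r=q_j/q_l$ to at most $B^2r^3$. So each ratio either tends to zero or always exceeds $1/(2B)$. Consequently, each coordinate either tends to zero or stays bounded away from zero.

The limit set $\Omega$ of the orbit is thus a compact subset of one open face, and $T\Omega\subseteq\Omega$. By (12), its diameter is zero. This proves (P1).

*Step 4: orbits trapped near a mixed fixed point.* Let $\mathbf q^*\in\Delta_M^\circ$ be fixed, with $|M|\ge2$. For $j\notin M$, the derivative of $T_j$ at $\mathbf q^*$ vanishes, because $b_j(\mathbf q^*)=0$. The range of $DT(\mathbf q^*)$ is therefore $\mathcal E$. By (P2), the tangent space of $\Delta_{J_1}$ splits as $\mathcal E\oplus\ker DT(\mathbf q^*)$.

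Write $\delta=\delta^u+\delta^0$ accordingly, and use the norm $\max(\|\delta^u\|,\|\delta^0\|)$. Here $\mathcal E$ carries the norm from (P2), with expansion factor $\lambda>1$. Choose $0<\eta<\min(1,\lambda-1)$. Choose a closed convex neighborhood $\mathcal B$ of $\mathbf q^*$ in $\Delta_{J_1}$ on which $\|DT-DT(\mathbf q^*)\|\le\eta$.

Suppose two points of $\mathcal B$ differ by $\delta$, with $\|\delta^u\|\ge\|\delta^0\|$. Then their images differ by $\hat\delta$, with
$$\|\hat\delta^u\|\ge(\lambda-\eta)\|\delta^u\|,\qquad\|\hat\delta^0\|\le\eta\|\delta^u\|.$$
The cone condition persists and the distance grows geometrically. So two distinct such points cannot both remain in $\mathcal B$ forever.

Let $W$ be the closed set of points whose entire orbit stays in $\mathcal B$. We have shown that $W$ meets each translate of $\mathcal E$ at most once. By Fubini's theorem, $W$ is a null set.

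*Step 5: preimages of null sets.* We show that $b_j$ is real analytic on $\Delta_J^\circ$. Fix $\mathbf q^0\in\Delta_J^\circ$ and condition on the $\Sigma_l$. Let $S_0=S(\mathbf q^0)$, let $P$ be the pseudoinverse of $S_0^{1/2}$, and put $Q(\mathbf q)=P(S(\mathbf q)-S_0)P$.

For complex $\mathbf q$ with $|q_l-q_l^0|<q_l^0/8$, the real and imaginary parts of $Q$ each have norm at most $1/8$. For real $\mathbf q$ in this region, $Y$ has the conditional law of $S_0^{1/2}\zeta$ with $\zeta\sim\mathcal N(0,\mathbf I+Q)$. Since $\|Q\|\le1/4$, the density of $\zeta$ extends holomorphically in $\mathbf q$ and is bounded by an absolute constant times $e^{-\|\zeta\|^2/3}$. Dominated convergence in $b_j=\frac12E\{L_{U_j}\phi(Y)\}$ gives analyticity. The same argument applies on $\Delta_{J_1}^\circ$.

Thus the two maps $T:\Delta_{J_1}^\circ\to\Delta_{J_1}^\circ$ and $T:\Delta_J^\circ\to\Delta_{J_1}^\circ$ are analytic. The first has rank $|J_1|-1$ at some point, by (P3). So does the second, by continuity of $DT$ near that point. A nonzero analytic minor vanishes only on a null set, so both maps are submersions almost everywhere. Hence their preimages of null sets are null.

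An orbit that converges to a fixed point other than a vertex eventually enters one of the finitely many null sets $W$. The initial points of such orbits form a null set. By (P1), all other orbits converge to a vertex. The map $\mathbf p\mapsto\mathbf q$ is a diffeomorphism on each open orthant of the sphere, so the same conclusion holds for almost every $\mathbf p$.

*Step 6: the rate.* By (7) and (8), $\alpha_i=2a_i(\mathbf e_i)>0$ for $i\in J_1$, so Theorem 1 gives local attraction. Moreover, $|p_j^+|$ lies between two positive multiples of $|p_j|^3$ for all $j\in J_1$. The new error therefore lies between two positive multiples of the cube of the old one, and the order is exactly three. □

### 2.5. Estimation of all the sources

**Corollary 1.** *Suppose that all the pairs satisfy the same one of (i)–(iii), except that the $\rho_j$ are arbitrary. Suppose also that no two Gaussian pairs have the same $\rho_j$. Apply (1) with deflation in each eigenspace of $\mathbf C$, using uniform random starts and exact limits. Then all source directions are recovered with probability one.*

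*The condition on Gaussian pairs is necessary for any method that uses only the law of $(\mathbf x,\mathbf x_\tau)$.*

**Proof.** Each eigenspace is spanned by source directions with a common $\rho_j$. This remains true after the directions already found are removed. Theorem 2 applies as long as a non-Gaussian pair remains. After that, at most one dimension is left, and it is the last source direction.

Conversely, rotating two Gaussian pairs with the same $\rho_j$ leaves their joint law unchanged. □

**Corollary 2.** *In Theorem 2, suppose that $\mathbf s(t)$ is stationary and ergodic, and fix an initial vector outside the exceptional null set. Replace the expectations in (1) by sample means, using consistent estimates of the mean and of $\mathbf V$. Then, almost surely, the iteration converges for all sufficiently large samples. As the sample grows, its limit tends to the limit in Theorem 2.*

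**Proof.** The ergodic theorem holds uniformly over compact sets of weights, means and whitening matrices. So the sample update converges to the exact update in $C^1$, almost surely.

By (3), the exact normalized map has zero derivative at its limit. For large samples, the sample map is therefore a contraction of any fixed, sufficiently small cap around that limit. The exact orbit enters the interior of the cap in finitely many steps, and by continuity so does the sample orbit. Since the cap can be arbitrarily small, the limits converge. □

## 3. Results on artificial signals

### 3.1. Signals with square temporal autocorrelation

The test signals in Section 3.1 of [5] are Gaussian AR(1) processes with coefficient $0.9$, multiplied by independent random signs. After standardization they have $\Sigma_j\in\mathcal C_2$, with $R_j=\pm0.9^\tau$. The following bound covers these signals and does not depend on the law of $R_j$.

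**Theorem 3.** *Let $G=\log\cosh$ and $n\ge2$. Let the $\Sigma_j\in\mathcal C_2$ be identically distributed and nonconstant. If initially $|p_i|>|p_j|$ for all $j\ne i$, then (1) converges to source $i$, and $r=\max_{j\ne i}p_j^2/p_i^2$ satisfies*
$$r^+\le r^{\,1+2/\sqrt3}$$
*at every step.*

*For a uniform random start and $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$ the error $(1-p_i^2)^{1/2}$ is at most $\epsilon$ after*
$$\Big\lceil\log_2\big(4\delta^{-1}\log(2n)\log(n/\epsilon^2)\big)\Big\rceil$$
*iterations.*

**Proof.** By (5), $\psi(0)\le\psi\le\psi(1)$. Since $e^{-u^2}\le\operatorname{sech}^2u\le1$,
$$\mu:=\frac{\psi(0)}{\psi(1)}=\frac{(E\{\operatorname{sech}^2Z\})^2}{E\{\operatorname{sech}^4Z\}}\ge E\{\operatorname{sech}^2Z\}\ge\frac1{\sqrt3}.$$
Put $m=\psi(1)\operatorname{Var}(R_1)$. The eigenvalues of $\nabla^2F$ lie in $[\mu m,m]$, so $b_j\le mq_j$.

The function $F$ is symmetric. Compare its gradient at $\mathbf q$ with its gradient at the point obtained by exchanging $q_i$ and $q_j$. Strong convexity gives $b_i-b_j\ge\mu m(q_i-q_j)$. For $q_j>0$, it follows that
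$$b_i/b_j\ge1+\mu(q_i/q_j-1)\ge(q_i/q_j)^\mu.$$
Therefore $T_j/T_i\le(q_j/q_i)^{1+2\mu}$, which proves the first assertion.

For a uniform start, write $\mathbf p=\mathbf z/\|\mathbf z\|$ with $\mathbf z$ standard normal. The event $r\le e^{-x}$, $x>0$, is the disjoint union over $i$ of the events $e^{-x}z_i^2\ge\max_{j\ne i}z_j^2$. Rescaling $z_i$ in the $i$th event gives
$$P(r\le e^{-x})=e^{x/2}E\{e^{-(e^x-1)\max_jz_j^2/2}\}\ge1-\tfrac12(e^x-1)E\{\max_jz_j^2\}.$$
Jensen's inequality and $E\{e^{Z^2/4}\}=\sqrt2$ give $E\{\max_jz_j^2\}\le4\log(2n)$. With $x=\delta/(4\log(2n))$, the probability is thus at least $1-\delta$. On this event, the squared error after $k$ steps is at most $n\exp(-2^kx)$. □

### 3.2. Signals with switching volatility

We now show that $\mathcal C_1$ cannot be replaced by $\mathcal C_0$ in case (i).

**Theorem 4.** *Let $G=\log\cosh$ and $\tau=1$. There are two independent stationary conditionally Gaussian sources, satisfying conditions (a)–(c) of [5], for which (1) converges up to sign to $(\mathbf w_1^*+\mathbf w_2^*)/\sqrt2$ from a nonempty open set of initial vectors.*

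**Proof.** Let $\varepsilon>0$ be small, and put $\ell=1/\varepsilon$ and $\beta=1.7$. Take $s_j(t)=\sqrt{V_j(t)}\,z_j(t)$, where the $z_j(t)$ are independent standard normal variables. The $V_j$ are independent stationary Markov chains on $\{0,\ell\}$, independent of the $z_j$. The law of $(V_j,V_{j\tau})$ has the masses

- $\pi_{11}=\beta\varepsilon^{3/2}$ at $(\ell,\ell)$;
- $\pi_{10}=\varepsilon-\pi_{11}$ at each of $(\ell,0)$ and $(0,\ell)$;
- $\pi_{00}=1-2\varepsilon+\pi_{11}$ at $(0,0)$.

The sources have unit variance, and (a) and (b) hold.

Let $h(v)=E\{G(\sqrt vZ)\}$, so that $h(0)=0$, $h'(0)=\frac12$ and $K(\operatorname{diag}(v,v'))=h(v)h(v')$. Put $\kappa=\sqrt{2/\pi}$. The function $G(u)-|u|+\log2$ is integrable. Integrating it against the $\mathcal N(0,v)$ density and differentiating in $v$ gives, as $v\to\infty$,
$$h=\kappa v^{1/2}-\log2+O(v^{-1/2}),\quad h'=\tfrac\kappa2v^{-1/2}+O(v^{-3/2}),\quad h''=-\tfrac\kappa4v^{-3/2}+O(v^{-5/2}).$$

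Write $\mathbf q=(t,1-t)$ and $v=tV_1+(1-t)V_2$. Formula (7) needs no convexity. By the symmetry of the pair law, it gives $b_j=2E\{(V_j-1)h'(v)h(v_\tau)\}$.

At $t=1$,
$$b_1=-\pi_{10}h(\ell)+2\pi_{11}(\ell-1)h'(\ell)h(\ell)=\kappa(\beta\kappa-1)\sqrt\varepsilon+O(\varepsilon).$$
Since $\beta\kappa=1.356\ldots$, this is positive for small $\varepsilon$. So $\alpha_1=\alpha_2=2b_1>0$, and (c) holds.

At $t=\frac12$ we have $b_1=b_2=b$, where $b=2E\{(v-1)h'(v)h(v_\tau)\}$. Configurations in which neither chain is at $(0,0)$ have probability $O(\varepsilon^2)$ and contribute $O(\varepsilon)$. Therefore
$$
\begin{aligned}
b&=-2\pi_{10}\pi_{00}\,h(\tfrac\ell2)+4\pi_{11}\pi_{00}(\tfrac\ell2-1)h'(\tfrac\ell2)h(\tfrac\ell2)+O(\varepsilon)\\
&=\kappa(\beta\kappa-\sqrt2)\sqrt\varepsilon+O(\varepsilon).
\end{aligned}\tag{13}
$$
This is negative for small $\varepsilon$.

Next, $b_1-b_2=f'(t)$, where $f(t)=E\{h(v)h(v_\tau)\}$. Enumerating the configurations gives
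$$
\begin{aligned}
f(t)={}&\pi_{11}\pi_{00}\big[h(\ell t)^2+h(\ell-\ell t)^2\big]+2\pi_{10}^2\,h(\ell t)h(\ell-\ell t)\\
&+2\pi_{11}\pi_{10}\,h(\ell)\big[h(\ell t)+h(\ell-\ell t)\big]+\pi_{11}^2h(\ell)^2.
\end{aligned}
$$
The expansions of $h$ yield
$$(h^2)''=\tfrac12\kappa(\log2)\,v^{-3/2}+O(v^{-2}),\qquad 2hh''-2h'^2=-\kappa^2/v+O(v^{-3/2}).$$
The last two terms of $f$ contribute $O(\varepsilon^{3/2})$ to $f''(\frac12)$. Hence
$$f''(\tfrac12)=2\kappa\big(\sqrt2\,\beta\log2-2\kappa\big)\varepsilon+O(\varepsilon^{3/2}).\tag{14}$$
This is positive for small $\varepsilon$, because $\sqrt2\,\beta\log2>1.66$ and $2\kappa<1.60$.

The induced map is $t\mapsto tb_1^2/(tb_1^2+(1-t)b_2^2)$. It fixes $t=\frac12$, where its derivative is $1+f''(\frac12)/(2b)$. By (13) and (14), this derivative lies in $(0,1)$ for small $\varepsilon$, so the fixed point attracts. Near it both $b_j$ are negative, so each step changes only the overall sign pattern of $\mathbf p$ to its opposite. □

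For these same sources, case (ii) of Theorem 2 shows that the Gauss nonlinearity finds a source from almost every start.

## 4. Concluding remarks

For the source classes of Theorem 2, the unchanged FastNA iteration converges from almost every admissible start, at least cubically. The results also show when the choice of nonlinearity matters. For Gaussian marginals with a randomly varying lag correlation and a common mean correlation, every admissible even $G$ with $E\{g'(Z)\}\ne0$ succeeds. If the conditional variance is random but equal at the two instants, log cosh still succeeds. If the variance can change within the lag, log cosh can fail, while the Gauss nonlinearity retains the guarantee.

Our global results concern conditionally Gaussian sources and the one-unit and deflation schemes. They do not cover symmetric orthogonalization. When the linear autocorrelations differ, arbitrary starts are covered only in case (iv); in the other cases we start in an eigenspace of $\mathbf C$. The cubic rate refers to exact expectations, and Corollary 2 gives no explicit sample size.
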